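# A Single Clocked Waveform Lets Spiking Neurons Approximate Hopfield Nets in Temporal Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given for the theorem of Maass and Natschläger that $n$ spiking neurons and $O(1)$ clock neurons can emulate any Hopfield net of $n$ units with piecewise linear activation, to any prescribed precision and for any prescribed number of steps. The clock supplies one increasing waveform whose inverse serves as the activation function. A single formula then gives all firing times, saturated or not.

The proof assumes an absolute refractory period and bounded postsynaptic potentials that begin linearly. For noise-free neurons whose potentials and refractory effects last a finite time, a one-line identity turns all fixpoints of the Hopfield net into exactly periodic firing patterns. With noise and decaying tails, the approximation holds with probability arbitrarily close to 1.

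## 1 Introduction

A neuron can transmit an analog value with a single spike, by firing somewhat before or after a reference time. It was shown in [Maass and Natschläger, 1997, Theorem 2.1] that recurrent networks of spiking neurons can use this code to emulate Hopfield nets with graded response [Hopfield, 1984] and arbitrary weights.

That proof, the only one of which we are aware, first makes a firing time depend linearly on a weighted sum. It then adds auxiliary neurons that prevent early spikes and enforce late ones. These disturb the linear computation near the ends of its range, and the disturbance has to be estimated. For this part, as well as for refractoriness and noise, the proof relies on [Maass, 1997]. No separate argument is given for the assertion about fixpoints.

Later exact emulations concern feedforward ReLU nets and neurons that fire at most once. They enforce a deadline with an external current pulse [Stanojevic et al., 2023], or use a number of additional neurons that grows with the net [Singh et al., 2023]. Hence they do not yield this theorem.

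In this article we obtain the weighted sum and the saturation in one step. During a short window the potential of each neuron is a *fixed increasing waveform plus a constant*, and the constant is the weighted sum. Inverting the waveform gives the dynamics of the network in closed form. There is no distinction between early, regular and late firing, and no disturbance to estimate. Both assertions of the theorem are read off from the closed form.

Several ingredients are borrowed. The summation of linear postsynaptic potentials (PSPs) against a reference spike, the use of clocked excitation and inhibition for saturation, and the scaling of efficacies against noise come from [Maass, 1997]. A common oscillation converts a constant input into a firing time in [Hopfield, 1995], and shaping a ramp as the inverse of a desired nonlinearity is a familiar device in pulse-width modulation. Our choice of efficacies is a loop transformation in the sense of control theory [Desoer and Vidyasagar, 1975]. The contribution here is to combine these ideas into the formulas (2.4) and (2.5). No result of the cited works is used in the proofs.

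Section 2 contains the model, the theorem and its complete proof. Section 3 treats noise, PSPs of unbounded duration, and attractors. Conclusions are drawn in section 4.

## 2 Theoretical Result

Write $u^+=\max(u,0)$, and let
$$\sigma(u)=(u+1)^+-(u-1)^+-1$$
be the activation function that clips $u$ to $[-1,1]$. It acts on vectors componentwise. A Hopfield net $\mathcal H$ with weight matrix $W$ and synchronous update computes
$$x(k+1)=F(x(k)),\qquad F(x)=\sigma(Wx). \tag{2.1}$$
We use the maximum norm for vectors and the induced norm $\|A\|=\max_i\sum_j|a_{ij}|$ for matrices.

Our spiking neurons follow the *spike response model* [Gerstner and van Hemmen, 1992, Maass, 1997]. A spike sent at time $t'$ through a synapse with efficacy $a$ and delay $d$ adds $a\,\varepsilon(t-t'-d)$ to the potential of the receiving neuron. This PSP is excitatory (an EPSP) if $a>0$ and inhibitory (an IPSP) if $a<0$. A neuron fires as soon as its potential reaches $\theta+\rho(u)$, where $u$ is the time since its last spike. Before its first spike the threshold is $\theta$.

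The construction chooses the efficacies, the delays and $\theta$. The functions $\varepsilon$ and $\rho$ are given, and may vary among synapses and neurons. We assume that there are positive constants $\Delta,M,L$ such that:

- **(A1)** $\varepsilon(u)=u^+$ for $u\le\Delta$, and $0\le\varepsilon\le M$ everywhere.
- **(A2)** $\rho(u)=\infty$ for $0<u\le\Delta$, and $\rho\ge0$ everywhere.
- **(A3)** $\varepsilon(u)=\rho(u)=0$ for $u\ge L$.

Thus only the onset of a PSP has a prescribed shape. Condition (A3) lets old spikes be forgotten, as they are in equation (2.2) of [Maass and Natschläger, 1997]. It is relaxed in section 3.

**Theorem 2.1** *Assume (A1)–(A3). Let $\mathcal H$ be a Hopfield net (2.1) with arbitrary $W\in\mathbb R^{n\times n}$, and let $\delta>0$ and $K\in\mathbb N$. There is a recurrent network $\mathcal S_{\mathcal H}$ of spiking neurons $v_1,\dots,v_n$, together with $O(1)$ auxiliary neurons that fire at the times $kT$ for $k=0,1,\dots$, with the following properties.*

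*(a) Let $x(0)\in[-1,1]^n$ be any input, presented by making each $v_i$ fire at time $-c\,x_i(0)$. Then $v_i$ fires precisely at times $kT-c\,\tilde x_i(k)$, $k=0,1,\dots$, where*
$$\|\tilde x(k+1)-F(\tilde x(k))\|\le\delta\ \text{ for all }k,\qquad \|\tilde x(k)-x(k)\|\le\delta\ \text{ for all }k\le K.$$

*(b) Every fixpoint $x$ of $\mathcal H$ corresponds to a stable periodic firing pattern. That is, there is an $\tilde x$ with $\|\tilde x-x\|\le\delta$ such that, if each $v_i$ is started at time $-c\,\tilde x_i$, it fires precisely at the times $kT-c\,\tilde x_i$, $k=0,1,\dots$*

*The constants $c$ and $T$ and the number of auxiliary neurons depend only on $\Delta$ and $L$.*

As in the original theorem, which covers *all* fixpoints, "stable" means that the pattern reproduces itself. It cannot mean attracting: near the fixpoint $0$ of $x\mapsto\sigma(2x)$, the original network also doubles every small deviation. Proposition 3.2 shows that attracting fixpoints do yield attracting patterns.

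**Proof:** Take $c=\Delta/10$ as the unit of time, and rescale potentials so that the slope in (A1) is still 1. Round $L$ up to an integer and let $T\ge 2L+6$. *Round $k$* consists of the times $kT+s$ with *local time* $s\in[-6,T-6)$.

Let $\eta\in(0,1)$ and let $A=(a_{ij})$ be a matrix with $\|A\|\le\frac12$. Both are chosen at the end. Give $v_i$ the threshold $\theta=3+\eta$ and the following synapses, which involve $L+2$ auxiliary neurons.

| presynaptic neuron | efficacy | delay |
|---|---|---|
| $v_j$ for $j=1,\dots,n$ | $a_{ij}$ | $T-4$ |
| auxiliary $v_0$ | $1-\sum_j a_{ij}$ | $T-4$ |
| auxiliary $v_-$ | $-(1-\eta)$ | $T-1$ |
| auxiliary $v_+$ | $1-\eta$ | $T+1$ |
| auxiliary $b_l$ for $l=2,\dots,L$ | $-3M$ | $T+l$ |

*The firing times.* Suppose that in each round up to round $k$ every $v_j$ has fired exactly once, at a local time in $[-2,2]$. Let $-z_j$ be this time in round $k$. The PSPs sent in any of these rounds begin at local times in $[-6,L]$ of the next round, and they end by local time $2L\le T-6$. Hence in round $k+1$ only the PSPs sent in round $k$ are present. All refractory effects have ended when that round begins.

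Up to local time 2 these PSPs are described by (A1), and those from the $b_l$ are zero. So for $s\le 2$ the potential of $v_i$ is
$$P_i(s)=(s+4)^+-(1-\eta)\bigl(\sigma(s)+1\bigr)+\sum_j a_{ij}\bigl[(s+4+z_j)^+-(s+4)^+\bigr]. \tag{2.2}$$
Each square bracket has absolute value at most 2. Thus $P_i(s)\le3<\theta$ for $s\le-2$. For $s\in[-2,2]$ the bracket equals $z_j$, and
$$P_i(s)-\theta=g(s)+(Az)_i,\qquad\text{where } g(s)=s-(1-\eta)\sigma(s). \tag{2.3}$$
The waveform $g$ is odd, with slope $\eta$ on $[-1,1]$ and slope 1 elsewhere. Its inverse is $y\mapsto y+(1-\eta)\sigma(y/\eta)$. Therefore $v_i$ first reaches its threshold at local time $-G(z)_i$, where
$$G(z)=Az+(1-\eta)\,\sigma(Az/\eta). \tag{2.4}$$
This time does lie in $[-2,2]$, since $\|Az\|\le1$ gives $\|G(z)\|\le2-\eta$.

There is no second spike in this round. Up to local time 3 this follows from (A2). The positive efficacies of $v_i$ add up to at most $\frac12+\frac32+1=3$, so the EPSPs contribute at most $3M$. For $3\le s\le L+1$ the neuron $b_{\lfloor s\rfloor-1}$ contributes at most $-3M$, so that $P_i(s)\le0$. After time $L+1$ no EPSP is left.

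By induction, a network that is started at the times $-z_i$ with $z\in[-2,2]^n$ iterates the map $G$ *exactly*, with one spike per neuron and round.

*The efficacies.* Put
$$B=(1-\eta)I+\eta W,\qquad A=\eta\,WB^{-1}.$$
For small $\eta$ the matrix $B=I+O(\eta)$ is invertible, $\|A\|\le\frac12$, and $A/\eta=W+O(\eta)$. Since $\sigma$ is 1-Lipschitz, (2.4) gives $G=F+O(\eta)$ uniformly on $[-2,2]^n$. The errors $e_k=\|\tilde x(k)-x(k)\|$ therefore satisfy $e_0=0$ and $e_{k+1}\le\|W\|e_k+O(\eta)$. This proves (a) for small $\eta$.

Finally, $AB=\eta W$ gives $G(Bx)=\eta Wx+(1-\eta)F(x)$, that is,
$$G(Bx)-Bx=(1-\eta)\bigl(F(x)-x\bigr)\qquad\text{for all }x\in\mathbb R^n. \tag{2.5}$$
So $x\mapsto\tilde x=Bx$ is a bijection from the fixpoints of $F$ onto those of $G$. The former lie in $[-1,1]^n$, whence $\|\tilde x-x\|\le\eta(1+\|W\|)\le\min(\delta,1)$ for small $\eta$. In particular $\tilde x\in[-2,2]^n$, and (b) follows. ∎

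The auxiliary neurons need no mechanism of their own. If each of them receives the synapses of a neuron $v_i$ with all $a_{ij}=0$ and is started at time 0, then by (2.4) it fires at all times $kT$.

For part (a) alone one may take $A=\eta W$, which retains the connectivity of $\mathcal H$. The factor $B^{-1}$ may add weak synapses, including self-synapses. Its purpose is part (b), which does not follow from approximation alone. For example,
$$F(x)=\bigl(\sigma(2x_1),\ \sigma(3x_2),\ \sigma(x_1-x_2+x_3)\bigr)$$
has the fixpoint $(1,1,0)$. With $A=\eta W$, a nearby fixpoint of $G$ would have to satisfy $z_1=\frac{1-\eta}{1-2\eta}$, $z_2=\frac{1-\eta}{1-3\eta}$ and $z_1=z_2$, which is impossible.

## 3 Noise, Tails and Attractors

The PSPs of a leaky integrate-and-fire neuron decay without ever vanishing. To cover such tails we replace (A3) by the following condition.

- **(A3′)** There is a constant $C$ such that $\varepsilon(u),\rho(u)\le C/u^2$ for $u\ge L$.

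Following [Maass, 1997], we also let $v_1,\dots,v_n$ fire stochastically. We require that they respect the absolute refractory period and are reliable far from the threshold:

- **(A4)** For all $\ell,q>0$ there is a margin $m$, independent of the efficacies and of $\theta$, such that, given any past, each of the following failures has probability at most $q$ during the next $\ell$ time units. (i) The neuron fires at a moment when its potential is at least $m$ below the threshold. (ii) It stays silent although its potential is at least $m$ above the threshold throughout.

Arbitrary bounded noise on the potential and the threshold is absorbed by enlarging $m$. The auxiliary neurons still fire at the reference times $kT$.

**Proposition 3.1** *Assume (A1), (A2), (A3′) and (A4). For all $\mathcal H,\delta,K$ and $p>0$ there is a network of $n$ noisy neurons and $O(1)$ auxiliary neurons with the following property. For each input, with probability at least $1-p$, every $v_i$ fires exactly once in each round $k\le K$, at a time $kT-c\,\tilde x_i(k)$ with $\|\tilde x(k)-x(k)\|\le\delta$. The number of auxiliary neurons depends only on $\Delta,L,C$, but $T$ may now depend on $\mathcal H,\delta,K$.*

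**Proof:** Use the units and the network of section 2, with $L$ enlarged so that $\varepsilon(u)\le1$ for $u\ge L$. Make the same induction hypothesis, and put $s^*=-G(z)_i$, so that $|s^*|\le2-\eta$.

The PSPs sent in round $k$ add up to at most $3=\theta-\eta$ for $s\le-2$ and for $s\ge3$. On $[-2,2]$ their sum obeys (2.3), where $g$ has slope at least $\eta$. Hence this sum is

- at most $\theta-\eta^2/2$ for $s\le s^*-\eta/2$ and for $s\ge3$;
- at least $\theta+\eta^2/2$ for $s\in[s^*+\eta/2,\ s^*+\eta]$.

The older PSPs and the refractory term left from round $k$ amount to $O\bigl(\sum_{j\ge1}(jT-L-6)^{-2}\bigr)=O(T^{-2})$. Choose $T$ so that this is at most $\eta^2/4$. Then multiply $\theta$ and all efficacies by $\lambda\ge1$. Both margins are now at least $\lambda\eta^2/4$.

Apply (A4) with $q=p/(2nK)$, taking $\ell=T$ for failure (i) and $\ell=\eta/2$ for failure (ii). For large $\lambda$, with probability at least $1-p$ no such failure occurs in rounds $1,\dots,K$. In that event $v_i$ fires within $\eta$ of $s^*$, hence in $[-2,2]$. It fires only once, because (A2) covers the remaining time up to $s=3$. Thus $\|\tilde x(k+1)-G(\tilde x(k))\|\le\eta$, and the recursion $e_{k+1}\le\|W\|e_k+O(\eta)$ is unchanged. ∎

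In particular, every fixpoint yields a pattern that repeats, up to the error $\delta$, for $K$ rounds. Under noise one cannot ask for exact periodicity.

Without noise, any one prescribed fixpoint $x$ can be made exactly periodic in spite of the tails, provided that the derivatives of $\varepsilon$ and $\rho$ are also $O(u^{-2})$. Indeed, suppose that the pattern $z=Bx$ has been repeated throughout the infinite past. The older PSPs and the refractory term add to (2.3) a function $R_i(s)$ of size and slope $O(T^{-2})$. Add $R_i(-z_i)$ to the threshold of $v_i$. For large $T$ the potential minus the threshold is still increasing on $[-2,2]$ and vanishes at $-z_i$, and the margins above persist. So the pattern repeats. We do not claim that, with infinite tails, one choice of thresholds does this for all fixpoints at once.

We now return to the setting of Theorem 2.1. The identity (2.5) also shows that associative recall is preserved.

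**Proposition 3.2** *Assume (A1)–(A3), and let $x^*$ be an asymptotically stable fixpoint of $\mathcal H$. For all small $\eta$, the pattern $Bx^*$ is asymptotically stable under perturbations of the firing times of $v_1,\dots,v_n$. Moreover, if a given computation $x(k)$ converges to $x^*$, then for all small $\eta$ we have $\|\tilde x(k)-x(k)\|\le\delta$ for every $k$.*

**Proof:** Since $\sigma$ is piecewise linear, $h\mapsto F(x^*+h)-x^*$ is positively homogeneous near $0$. By asymptotic stability, its iterates on a small ball $\|h\|\le r$ stay in the region of homogeneity and tend to $0$ uniformly. Hence there is an $N$ with
$$\|F^N(x)-x^*\|\le\tfrac14\|x-x^*\|\qquad\text{whenever }\|x-x^*\|\le r.$$

Let $\tilde F(x)=B^{-1}G(Bx)$. From (2.5) and $(1-\eta)B^{-1}=I-A$ we get
$$\tilde F(x)-F(x)=A\bigl(x-F(x)\bigr)=O\bigl(\eta\|x-x^*\|\bigr).$$
As $F$ is Lipschitz, a bound of the same form holds for $\tilde F^k(x)-F^k(x)$ with $k\le N$. So for small $\eta$ the map $\tilde F^N$ at least halves the distance to $x^*$ on the ball. There we obtain
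$$\|\tilde F^k(x)-x^*\|\le D\,2^{-k/N}\|x-x^*\|\qquad\text{for all }k,$$
with $D,N,r$ independent of $\eta$. This proves the first assertion.

For the second, let $0<\gamma\le r/2$ and choose $K$ such that $\|x(k)-x^*\|\le\gamma$ for all $k\ge K$. For small $\eta$, Theorem 2.1(a) covers $k\le K$ and places $B^{-1}\tilde x(K)$ within $2\gamma$ of $x^*$. For $k\ge K$ the error is then at most $2D\|B\|\gamma+\|Bx^*-x^*\|+\gamma$. This is below $\delta$ if $\gamma$ and then $\eta$ are chosen small. ∎

## 4 Conclusions

For noise-free neurons that satisfy (A1)–(A3), the emulation of a Hopfield net reduces to two calculations. The first inverts a waveform made of three clocked ramps and gives the exact update map of the spiking network. The second is a linear change of variables that matches the fixpoints of this map with those of the Hopfield net.

Because the waveform has a positive minimal slope, the same network also approximates any finite computation in the presence of noise and decaying tails, once its period and efficacies are enlarged. In every case the number of auxiliary neurons is independent of the Hopfield net and of the required precision.
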